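# A Short Proof of Posterior Convergence for Polynomial Chaos Surrogates in Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Marzouk and Xiu on posterior distributions built from generalized polynomial chaos (gPC) approximations. As in their work, the noise is additive and Gaussian, and the forward model is square integrable under the prior. The proof adds two elementary inequalities whose linear terms cancel, and it needs no estimate of the difference between the normalizing constants. For the exact gPC truncation of any degree, it bounds the Kullback-Leibler divergence by an explicit constant times the squared forward error. A forward rate $N^{-\alpha}$ therefore gives the posterior rate $N^{-2\alpha}$, which contains the original rate $N^{-\alpha}$. Convergence of the collocation scheme follows when the aliasing error also tends to zero. An example shows that degree and quadrature cannot in general be refined independently.

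**AMS subject classifications:** 41A10, 62F15, 65C50

**Key words:** Inverse problems, Bayesian inference, generalized polynomial chaos, stochastic collocation, Kullback-Leibler divergence.

## 1 Introduction

In a Bayesian inverse problem, noisy data are used to turn a prior distribution on unknown parameters into a *posterior* distribution [7]. Sampling the posterior takes many evaluations of the forward model, so an expensive model is often replaced by a *surrogate*, such as a gPC expansion [4,5]. One must then determine how the error of the surrogate affects the posterior.

Marzouk and Xiu [5] answered this question for Gaussian noise. Their main result, Theorem 4.1, states that an $L^2$ forward error of order $N^{-\alpha}$ produces a Kullback-Leibler divergence (KLD) of order at most $N^{-\alpha}$. Their Theorem 4.2 extends convergence to coefficients computed by quadrature. The shortest route to the rate known to us is that of Sprungk [6, Theorem 11, Proposition 6 and Remark 4]; see also Cvetković and Lie [3]. These arguments split the KLD into a misfit term and the logarithm of a ratio of normalizing constants, and estimate the two separately.

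The exponent can be doubled. This was shown by Birolleau, Poëtte and Lucor [1] for uniform priors, and by Yan and Zhang [9] in a framework which, as presented in [10, Section 3.3], takes the forward model and its surrogates to be uniformly bounded. We do not claim the doubled rate as new.

This paper proves the theorem of [5] by keeping the two terms together. Their linear parts then cancel pointwise. The argument is shorter than the separate estimates, and it gives the doubled rate under the hypotheses of [5], with no boundedness assumption. The ingredients are classical: the expression $a\log(a/b)+b-a$ is the integrand of the I-divergence of unnormalized densities [2], and our use of Jensen's inequality is that of [6, Proposition 6]. No result from these papers is needed in the proofs.

## 2 Formulation

Let $Z\in\mathbb R^{n_z}$ have prior density $\pi(z)$, and let $\mathbb E$ denote expectation under the prior. We write $|\cdot|$ for the Euclidean norm and $\|F\|^2=\mathbb E|F(Z)|^2$. Throughout, the forward model $G:\mathbb R^{n_z}\to\mathbb R^{n_d}$ satisfies $\|G\|<\infty$, and the data $d$ are a fixed realization of

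$$
G(Z)+e,\qquad e\sim N(0,\sigma^2\mathbb I),\quad \sigma>0, \tag{2.1}
$$

with $e$ independent of $Z$.

Any measurable model $F:\mathbb R^{n_z}\to\mathbb R^{n_d}$ defines a likelihood, a normalizing constant and a posterior density,

$$
L_F=\exp\Big(-\frac{|d-F|^2}{2\sigma^2}\Big),\qquad \gamma_F=\mathbb E L_F,\qquad \pi_F=\frac{L_F\,\pi}{\gamma_F}. \tag{2.2}
$$

The constant factor of the Gaussian density cancels in $\pi_F$ and has been omitted. Thus $0<L_F\le1$ and $\gamma_F>0$. The true posterior is $\pi^d=\pi_G$, and the KLD is

$$
D(\pi_1\|\pi_2)=\int\pi_1\log\frac{\pi_1}{\pi_2}\,dz.
$$

## 3 Algorithm

We recall the two approximations studied in [5].

### 3.1 Generalized polynomial chaos

Let the prior have finite moments, and let $\{\Phi_{\mathbf i}\}_{|\mathbf i|\le N}$ be an orthonormal basis, under the prior, of the polynomials of degree at most $N$. The gPC truncation is the orthogonal projection

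$$
G_N=\sum_{|\mathbf i|\le N}\mathbb E[G\Phi_{\mathbf i}]\,\Phi_{\mathbf i}.
$$

We set $\pi_N^d=\pi_{G_N}$ and $\varepsilon_N=\|G-G_N\|$. The projection fixes constants, so $d-G_N$ is the projection of $d-G$, and

$$
\|d-G_N\|\le\|d-G\|. \tag{3.1}
$$

### 3.2 Stochastic collocation

The pseudo-spectral method [8] computes the coefficients by a rule with $Q$ nodes $z^{(m)}$ and weights $w^{(m)}$:

$$
\widetilde G_{N,Q}=\sum_{|\mathbf i|\le N}\Big(\sum_{m=1}^Q w^{(m)}G(z^{(m)})\Phi_{\mathbf i}(z^{(m)})\Big)\Phi_{\mathbf i}.
$$

Its posterior is denoted by $\widetilde\pi^d_{N,Q}$, and its *aliasing error* is $\delta_{N,Q}=\|\widetilde G_{N,Q}-G_N\|$. The hypothesis on the rule in [5] is

$$
\lim_{Q\to\infty}\widetilde G_{N,Q}(z)=G_N(z)\qquad\text{for every } N \text{ and } z. \tag{3.2}
$$

A polynomial of degree at most $N$ is determined linearly by its values at finitely many suitable points. Hence (3.2) implies $\delta_{N,Q}\to0$ for each fixed $N$.

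## 4 Convergence study

All the results rest on one estimate.

**Lemma 4.1.** *If $\|F\|$ and $\|G\|$ are finite, then the posteriors (2.2) satisfy*

$$
D(\pi_F\|\pi_G)\le\frac1{\sigma^2}\exp\Big(\frac{\|d-F\|^2}{2\sigma^2}\Big)\,\|F-G\|^2. \tag{4.1}
$$

*Proof.* Put $x=(d-F)/\sigma$, $h=(F-G)/\sigma$ and $\varphi(y)=e^{-|y|^2/2}$, so that $L_F=\varphi(x)$ and $L_G=\varphi(x+h)$. Pointwise,

$$
L_F\log\frac{L_F}{L_G}\;\le\;L_F\,x\cdot h+\tfrac12|h|^2,
\qquad\quad
L_G-L_F\;\le\;-L_F\,x\cdot h+\tfrac12|h|^2. \tag{4.2}
$$

The first inequality holds because $\log(L_F/L_G)=x\cdot h+\frac12|h|^2$, which is integrable, and $L_F\le1$. The second is Taylor's formula for $\varphi$, since $\nabla\varphi(x)=-\varphi(x)\,x$ and, for every $y$,

$$
h^{\mathsf T}\nabla^2\varphi(y)\,h=\varphi(y)\big((y\cdot h)^2-|h|^2\big)\le|y|^2e^{-|y|^2/2}\,|h|^2\le|h|^2.
$$

Using $\log t\le t-1$, and then adding the two inequalities (4.2), we obtain

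$$
\gamma_F\,D(\pi_F\|\pi_G)
=\mathbb E\Big[L_F\log\frac{L_F}{L_G}\Big]+\gamma_F\log\frac{\gamma_G}{\gamma_F}
\le\mathbb E\Big[L_F\log\frac{L_F}{L_G}+L_G-L_F\Big]
\le\mathbb E|h|^2. \tag{4.3}
$$

Finally, Jensen's inequality gives $\gamma_F\ge\exp(-\frac12\mathbb E|x|^2)$. $\square$

The main theorem of [5] follows at once, in a stronger form.

**Theorem 4.1.** *Assume the Gaussian model (2.1) with $\|G\|<\infty$, and let $K=\sigma^{-2}\exp\big(\|d-G\|^2/(2\sigma^2)\big)$. Then, for every $N\ge0$,*

$$
D(\pi_N^d\|\pi^d)\le K\,\|G-G_N\|^2. \tag{4.4}
$$

*In particular, if $\|G_i-G_{N,i}\|\le CN^{-\alpha}$ for $1\le i\le n_d$, with $\alpha>0$ and $N\ge1$, then*

$$
D(\pi_N^d\|\pi^d)\le Kn_dC^2N^{-2\alpha}\le Kn_dC^2N^{-\alpha}.
$$

*Proof.* Take $F=G_N$ in (4.1) and use (3.1). $\square$

Exponential convergence is also read off from (4.4).

**Corollary 4.1.** *In the setting of Theorem 4.1, if $\varepsilon_N=O(e^{-\beta N})$ with $\beta>0$, then $D(\pi_N^d\|\pi^d)=O(e^{-2\beta N})$.*

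**Remark 4.1.** The route through [6] takes absolute values of the two terms after the equality sign in (4.3). It then uses a Lipschitz bound for the logarithm, a Lipschitz bound for the exponential, and the Cauchy-Schwarz inequality on a difference of squares, in addition to Jensen's inequality. The proof above replaces the first three of these steps by $\log t\le t-1$ and one Taylor bound. By (4.2), the linear parts of the two terms are opposite, so taking absolute values is also what loses half of the exponent.

**Remark 4.2.** We have not used Lemmas 4.1–4.3 of [5]. This also avoids the second line of [5, (4.11)], which bounds a difference of products by a product of differences. That step is not valid for $n_d>1$, since its right side vanishes as soon as one component of $G$ is reproduced exactly.

We now turn to collocation. Theorem 4.2 of [5] asserts convergence as $N\to\infty$, $Q\to\infty$, without specifying how the limit is taken. The unrestricted double limit can fail (Section 5.2), so we state the two senses in which we prove it.

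**Theorem 4.2.** *In the setting of Theorem 4.1, for all $N$ and $Q$,*

$$
D(\widetilde\pi^d_{N,Q}\|\pi^d)\le\frac1{\sigma^2}\exp\Big(\frac{(\|d-G\|+\delta_{N,Q})^2}{2\sigma^2}\Big)\big(\varepsilon_N^2+\delta_{N,Q}^2\big). \tag{4.5}
$$

*Suppose further that $\varepsilon_N\to0$. Then:*

*(a) $D(\widetilde\pi^d_{N,Q}\|\pi^d)\to0$ along every sequence of pairs $(N,Q)$ for which $N\to\infty$ and $\delta_{N,Q}\to0$.*

*(b) If (3.2) holds, then $\lim_{N\to\infty}\lim_{Q\to\infty}D(\widetilde\pi^d_{N,Q}\|\pi^d)=0$.*

*Proof.* Take $F=\widetilde G_{N,Q}$ in (4.1). Orthogonality gives $\|F-G\|^2=\varepsilon_N^2+\delta_{N,Q}^2$, and (3.1) gives $\|d-F\|\le\|d-G\|+\delta_{N,Q}$. This proves (4.5) and (a).

For (b), fix $N$ and let $Q\to\infty$ in the equality in (4.3). Since

$$
L_F\le1,\qquad \Big|L_F\log\frac{L_F}{L_G}\Big|\le1+\frac{|d-G|^2}{2\sigma^2},
$$

dominated convergence shows that the inner limit is $D(\pi_N^d\|\pi^d)$. By (4.4), this tends to zero as $N\to\infty$. $\square$

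Because $\delta_{N,Q}\le\|\widetilde G_{N,Q}-G\|$, part (a) covers every joint limit in which the collocation surrogate converges to $G$ in mean square, as in [5, (3.12)].

## 5 Examples

Two explicit examples show the limits of the preceding results. In both, $n_z=n_d=1$ and $\sigma=1$.

### 5.1 Shifted linear model

Let $Z\sim N(0,1)$, $G(z)=z$ and $F(z)=z+s$. The posteriors $\pi_G$ and $\pi_F$ are $N(\frac d2,\frac12)$ and $N(\frac{d-s}2,\frac12)$, so

$$
D(\pi_F\|\pi_G)=\frac{s^2}4=\frac14\|F-G\|^2.
$$

Letting $s\to0$ shows that the power two in Lemma 4.1 cannot be increased.

### 5.2 Under-resolved quadrature

Let $Z=\cos\Theta$ with $\Theta$ uniform on $(0,\pi)$, where $\pi$ now denotes the number. The orthonormal polynomials are $\Phi_0=1$ and $\Phi_k(\cos\theta)=\sqrt2\cos k\theta$. Take $G\equiv1$ and $d=1$. Then $G_N=G$, and the true posterior is the prior.

Use the Gauss-Chebyshev rule, with nodes $\cos\theta_m$, $\theta_m=(2m-1)\pi/(2Q)$, and weights $1/Q$. We have

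$$
\frac1Q\sum_{m=1}^Q\cos k\theta_m=
\begin{cases}0,&0<k<2Q,\\ -1,&k=2Q.\end{cases}
$$

Thus $\widetilde G_{N,Q}=G$ whenever $2Q>N$, and (3.2) holds. For $N=2Q$, however,

$$
\widetilde G_{2Q,Q}(\cos\theta)=1-2\cos2Q\theta.
$$

The corresponding likelihood $L=\exp(-2\cos^2 2Q\Theta)$ is not constant, and its law does not depend on $Q$. Therefore

$$
D(\widetilde\pi^d_{2Q,Q}\|\pi^d)=\mathbb E\Big[\frac{L}{\mathbb EL}\log\frac{L}{\mathbb EL}\Big]
$$

is the same positive number for every $Q$. The hypotheses $\varepsilon_N\to0$ and (3.2) consequently do not imply the unrestricted double limit.

## 6 Conclusions

For Gaussian noise and a square-integrable forward model, posterior convergence of gPC approximations follows from the two inequalities (4.2), whose linear terms cancel. This proves the theorem of Marzouk and Xiu with twice their exponent, for every degree, and with an explicit constant. The same estimate applies to stochastic collocation once the aliasing error is controlled. The constant $K$ can be very large when the noise is small, and we make no claim that it is optimal.
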